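\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\bP}{\mathbf P}

\begin{document}

\title[Optimal inputs for random orthogonal quantum channels]{On the asymptotically optimal inputs for tensor powers of random orthogonal quantum channels with large output dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study tensor powers of the channel $\Phi_n$ defined by a Haar-distributed real isometry from dimension $\lfloor tkn\rfloor$ into $\C^k\otimes\C^n$, and we minimize the output entropy over all inputs, including those that depend on the channel. For every $t\in(0,1)$ and every output dimension $k\geq k_0(t)$, we prove a conjecture of Fukuda and Nechita: almost surely, for every $j$, the minimum output entropy of $2j$ copies converges, as $n\to\infty$, to $j$ times its limit for two copies. In this range we also find all asymptotically optimal inputs for even powers. They are close to tensor products of one channel-dependent bipartite state. The same results hold for each R\'enyi order $1<p<\infty$, with a threshold depending on $t$ and $p$. Products of Bell states, which are optimal among channel-independent inputs, are shown to be strictly suboptimal for every $k\geq2$ and every $t$.
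\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The classical capacity of a quantum channel $\Phi$ is the limit of $\chi(\Phi^{\otimes r})/r$, where $\chi$ is the Holevo quantity \cite{Hol98,SW97}. To evaluate it, one has to know how much is gained by entangling the inputs of many channel uses. Shor \cite{Sho04} proved that $\chi$ is additive for all channels if and only if the minimum output entropy $S_{\min}$ is, and Hastings \cite{Has09} used random channels to show that neither is. Much more is now known about such violations. They can approach one bit for Haar random isometries \cite{BCN16}, they occur for all R\'enyi orders \cite{LLNW26} and for permutation models \cite{LW26}, and they can be unbounded \cite{Wan26}. A violation only requires one good input for a product channel. To compute the minimum for a tensor power, one also needs a lower bound valid for every entangled input.

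We consider this problem for the model of Fukuda and Nechita \cite{FN17}. Fix an integer $k\geq2$ and $t\in(0,1)$, and put $d_n=\lfloor tkn\rfloor$. A Haar-distributed isometry $V_n:\mathbb R^{d_n}\to\mathbb R^k\otimes\mathbb R^n$ defines the \emph{random orthogonal quantum channel}
\[
\Phi_n:\mathcal M_{d_n}(\C)\to\mathcal M_k(\C),\qquad \Phi_n(\rho)=[\operatorname{id}_k\otimes\Tr_n](V_n\rho V_n^\top).
\]
The main theorem of \cite{FN17} says that, among input sequences chosen independently of $V_n$, products of Bell states asymptotically minimize the output entropy of $\Phi_n^{\otimes2j}$. Related results for the unitary group are in \cite{CFN12,FN14}. For the unrestricted minimum, it is conjectured in \cite[Section 7]{FN17}, following a suggestion in \cite{Has09}, that almost surely
\begin{equation}\label{eq:conj}
\lim_{n\to\infty}S_{\min}(\Phi_n^{\otimes2j})=j\lim_{n\to\infty}S_{\min}(\Phi_n^{\otimes2}).
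\end{equation}
Our work differs from \cite{FN17} in three respects.

First, we optimize over \emph{all} inputs after the channel has been drawn. This calls for operator norms in place of moments. Norm convergence is known for independent random matrices acting on different tensor factors \cite{BC22,BC23}. Here the same matrix acts on every factor, and we prove the estimate needed for this case.

Second, the optimal input changes. Let $\hat\omega$ be the Bell state on $\C^k\otimes\C^k$, and let $\xi_n$ be a unit eigenvector for the largest eigenvalue of
\begin{equation}\label{eq:Tn}
T_n:=(\Phi_n\otimes\Phi_n)^*(\hat\omega).
\end{equation}
This eigenvalue converges almost surely to a constant $\mu=\mu_{k,t}$. The vector $\xi_n$ takes the place of the Bell input.

Third, our additivity statement is \emph{exact} at a fixed, large value of $k$, and the threshold for $k$ does not depend on the number of copies. We first prove additivity up to an error that vanishes as $k\to\infty$. We then remove the error, using Hein\"avaara's tracial joint spectral measures \cite{Hei23}. This second step is related to the local additivity theorem of Gour and Friedland \cite{GF13}, but it has to work on a neighborhood whose size is independent of the second channel.

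Write $\eta_f$ for the isotropic state on $\C^k\otimes\C^k$ with $\Tr(\eta_f\hat\omega)=f$. For the von Neumann entropy, our results (Theorem \ref{thm:main} and Corollary \ref{cor:bell}) read as follows.

\begin{theorem*}
For every $t\in(0,1)$ there is $k_0(t)$ such that, for $k\geq k_0(t)$, almost surely and for every $j\geq1$,
\[
\lim_{n\to\infty}S_{\min}(\Phi_n^{\otimes2j})=j\,S(\eta_\mu).
\]
In particular \eqref{eq:conj} holds for these $k$, and a sequence of inputs attains the limit if and only if it approaches the set of tensor products of $j$ copies of $\xi_n$, taken along the pairings of the $2j$ channels. For every $k\geq2$ and $t\in(0,1)$, products of Bell states do not attain the limiting minimum.
\end{theorem*}

For large $k$, Theorem \ref{thm:main} also treats odd powers, even powers tensored with an arbitrary fixed channel, and R\'enyi entropies of order $1<p<\infty$.

Section \ref{sec:qit} fixes notation. Section \ref{sec:entropy} contains entropy inequalities that involve no randomness, and Section \ref{sec:gauss} contains the random matrix estimate. We describe the limiting output sets in Section \ref{sec:outputs} and minimize the entropy over them in Section \ref{sec:optimal}. Section \ref{sec:discussion} lists what remains open.

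\section{Background from quantum information theory}\label{sec:qit}

Logarithms are natural, $H$ is the Shannon entropy, and $h(t)=H(t,1-t)$. For a state $\rho$, put $S_1(\rho)=S(\rho)=-\Tr\rho\log\rho$, and $S_p(\rho)=(1-p)^{-1}\log\Tr\rho^p$ for $1<p<\infty$. The infimum of $S_p$ over the outputs of a channel $\Psi$ is $S^p_{\min}(\Psi)$. Since $S$ is strictly concave and $\Tr\rho^p$ is strictly convex, every minimizer of $S_p$ on a compact convex set of states is an extreme point.

The \emph{isotropic states} are
\[
\eta_f=f\hat\omega+(1-f)\frac{I-\hat\omega}{k^2-1},\qquad 0\leq f\leq1.
\]
Averaging a state $\rho$ over conjugations by $U\otimes\bar U$, $U\in\mathcal U(k)$, gives $\eta_f$ with $f=\Tr\rho\hat\omega$. Hence
\begin{equation}\label{eq:twirl}
S_p(\rho)\leq S_p(\eta_f),\qquad f=\Tr\rho\hat\omega.
\end{equation}
The function $f\mapsto S_p(\eta_f)$ is strictly decreasing on $[k^{-2},1]$.

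Output spaces are denoted by the letter $A$ and environments by $E$. In a tensor product, the bipartition is always between all outputs and all environments. A vector $y\in A\otimes E$, not necessarily normalized, has marginals $\rho_y$ on $A$ and $\rho'_y$ on $E$. We put
\[
\cE(y)=-\Tr\rho_y\log\rho_y,\qquad \|y\|_{2p}=(\Tr\rho_y^p)^{1/2p}.
\]
The second quantity is the Schatten norm of $y$ viewed as a matrix. Inverses and logarithms are taken on supports. By the Schmidt decomposition, for all functions $f_1,f_2$,
\begin{equation}\label{eq:schmidt}
\langle y,(f_1(\sigma)\otimes f_2(\rho'_y))y\rangle=\Tr[f_1(\sigma)f_2(\rho_y)\rho_y].
\end{equation}

We identify a channel $\Psi$ with the range $\cR\subseteq A'\otimes E'$ of its Stinespring isometry, so that its outputs on pure states are the $\rho_y$ with $y\in\cR$ a unit vector. From now on, $\Psi$ is an arbitrary finite-dimensional channel and $\cR$ is its subspace.

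\begin{lemma}\label{lem:ancilla}
Every unit vector $y\in A\otimes E\otimes\cR$ satisfies $S_p(\rho_y)\geq S^p_{\min}(\Psi)$.
\end{lemma}
\begin{proof}
The entropy of a mixture is at least the smallest entropy of its components. Expanding $y$ in a basis of $E$ therefore reduces the claim to $E=\C$. In that case $S_p(\rho_y)=S_p(\rho'_y)$, and expanding in a basis of $A$ shows that $\rho'_y$ is a mixture of marginals of unit vectors of $\cR$.
\end{proof}

\section{Analytic aspects of the entropy of bipartite vectors}\label{sec:entropy}

All spaces in this section are finite-dimensional. The estimates do not depend on $\Psi$, which will later allow us to take for $\Psi$ a tensor power of any order. We begin with a two-sided form of Klein's inequality.

\begin{lemma}\label{lem:klein}
Let $\sigma_1,\sigma_2\geq0$ act on $A$ and $E$, and let $y$ be a unit vector in the support of $\Gamma=\sigma_1\otimes I+I\otimes\sigma_2$. Then
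\[
-\langle y,(\log\Gamma)y\rangle\geq\cE(y)-\log(\Tr\sigma_1+\Tr\sigma_2).
\]
\end{lemma}
\begin{proof}
By continuity we may assume $\Gamma>0$. Write $y=\sum_i\sqrt{\lambda_i}\,e_i\otimes f_i$ in Schmidt form. The compression of $\Gamma$ to the span of the $e_i\otimes f_i$ is diagonal, with entries $\gamma_i=\langle e_i,\sigma_1e_i\rangle+\langle f_i,\sigma_2f_i\rangle$. Operator concavity of the logarithm, followed by Jensen's inequality, gives
\[
\langle y,(\log\Gamma)y\rangle\leq\sum_i\lambda_i\log\gamma_i\leq\sum_i\lambda_i\log\lambda_i+\log\sum_i\gamma_i.\qedhere
\]
\end{proof}

Let $A_1,A_2,E_1,E_2$ be copies of $\C^k$, let $E_0$ be arbitrary, and let $\hat\omega_i$ be the Bell projection on $A_i\otimes E_i$. For a unit vector $y\in A_1\otimes A_2\otimes E_1\otimes E_2\otimes E_0\otimes\cR$ and $b\subseteq\{1,2\}$, define
\begin{equation}\label{eq:branches}
y_b=\prod_{i\in b}\hat\omega_i\prod_{i\notin b}(I-\hat\omega_i)\,y,\qquad q_b=\|y_b\|^2.
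\end{equation}
The vectors $y_b$ are orthogonal, but their marginals need not be. The next proposition gives, up to a small error, the bound that orthogonal marginals would imply.

\begin{proposition}\label{prop:flags}
There is a universal constant $C$ such that, for $k\geq C$,
\[
\cE(y)\geq S_{\min}(\Psi)+\sum_bq_b|b|\log k+H(q)-C\frac{\log\log k}{\sqrt{\log k}}.
\]
\end{proposition}
\begin{proof}
Discard the indices with $q_b=0$. Put $L=\log k$ and $m_b=S_{\min}(\Psi)+|b|L$, and let $\rho_b,\rho'_b$ be the marginals of $y_b$. The vector $y_b$ has $|b|$ Bell vectors as tensor factors, so Lemma \ref{lem:ancilla} gives $S(\rho_b/q_b)\geq m_b$. Define
\[
\bar\rho=\sum_b\rho_b,\qquad \sigma=(1-L^{-1})\rho_y+L^{-1}\bar\rho,\qquad K=-\log\sigma\otimes I.
\]
Since $\sigma$ is a state, $\langle y_b,Ky_b\rangle\geq q_bS(\rho_b/q_b)$. Thus $g_b:=\langle y_b,Ky_b\rangle-q_bm_b\geq0$. Put $g=\sum_bg_b$. Operator monotonicity of the logarithm yields
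\begin{equation}\label{eq:expand}
\cE(y)-\log(1-L^{-1})\geq\langle y,Ky\rangle=\sum_bq_bm_b+g+\sum_{b\neq c}\langle y_c,Ky_b\rangle.
\end{equation}

Fix $b\neq c$. The quantities to be estimated are symmetric in $b,c$, so we may assume that there is $i\in b\setminus c$. We claim that
\begin{align}
-\langle y_c,\log(\sigma\otimes I+I\otimes k\rho'_b)\,y_c\rangle&\geq q_cm_c-\log2,\label{eq:k1}\\
-\langle y_c,\log(k\rho_b\otimes I+I\otimes\rho'_c)\,y_c\rangle&\geq q_cm_c-\log2.\label{eq:k2}
\end{align}
Indeed, $k\rho'_b$ is the identity of $E_i$ tensored with an operator of trace $q_b\leq1$, so the operator in \eqref{eq:k1} acts trivially on $E_i$. Expand $y_c$ in a basis of $E_i$. As $i\notin c$, every component keeps its $|c|$ Bell factors, and has entropy at least $m_c$ once normalized. Applying Lemma \ref{lem:klein} to the components proves \eqref{eq:k1}. Expanding in a basis of $A_i$ proves \eqref{eq:k2}.

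First, we bound the cross terms in \eqref{eq:expand}. Let $\Delta=\sigma^{-1}\otimes\rho'_b$. The vector $(I\otimes\log\rho'_b)y_b$ lies in the range of $\hat\omega_i$, so it is orthogonal to $y_c$. Therefore $\langle y_c,Ky_b\rangle=\langle y_c,(\log\Delta)y_b\rangle$. By \eqref{eq:schmidt} and $\rho_b\leq L\sigma$,
\[
\langle y_b,\Delta^{-1}y_b\rangle\leq\Tr\sigma=1,\qquad \langle y_b,\Delta y_b\rangle=\Tr\sigma^{-1}\rho_b^2\leq L.
\]
Since $|\log u|\leq\log L+(u/L)^{1/2}+u^{-1/2}$, it follows that $\|(\log\Delta)y_b\|\leq\log L+2$. Let $\Pi$ be the spectral projection of $\Delta$ for $[k^{-1/2},\infty)$. For large $k$ we have $u\log^2u\leq k^{-1/2}L^2$ on $(0,k^{-1/2})$, so $\|(I-\Pi)(\log\Delta)y_b\|\leq k^{-1/4}L$. Next, \eqref{eq:k1} says that
\[
\langle y_c,\log(I+k\Delta)y_c\rangle\leq g_c+\log2,
\]
and so $\|\Pi y_c\|^2\leq2(g+2)/L$. Together these bounds give
\begin{equation}\label{eq:cross}
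|\langle y_c,Ky_b\rangle|\leq(\log L+2)\sqrt{2(g+2)/L}+k^{-1/4}L.
\end{equation}

Second, we bound $g$ from below. Let $\Delta'=\rho_b\otimes(\rho'_c)^{-1}$. We have $\cE(y_c)=q_cS(\rho_c/q_c)-q_c\log q_c\leq\langle y_c,Ky_c\rangle+1$, so \eqref{eq:k2} gives $\langle y_c,\log(I+k\Delta')y_c\rangle\leq g+2$. Also $\langle y_c,\Delta'y_c\rangle\leq1$. Splitting the spectrum of $\Delta'$ at $k^{-1/2}$ and using Cauchy--Schwarz, we get
\begin{equation}\label{eq:affinity}
\Tr\rho_b^{1/2}\rho_c^{1/2}=\langle y_c,(\Delta')^{1/2}y_c\rangle\leq k^{-1/4}+\sqrt{2(g+2)/L}.
\end{equation}
Jensen's inequality gives $\Tr\alpha(\log\beta-\log\alpha)\leq2\log\Tr\alpha^{1/2}\beta^{1/2}$ for a state $\alpha$ and an operator $\beta\geq\alpha$. Take $\alpha=\bigoplus_b\rho_b$ and $\beta=\bigoplus_b\bar\rho$, and use Cauchy--Schwarz again:
\[
\sum_b\cE(y_b)-S(\bar\rho)\leq2\log\Tr\Big[\bar\rho^{1/2}\sum_b\rho_b^{1/2}\Big]\leq\log\Tr\Big[\Big(\sum_b\rho_b^{1/2}\Big)^2\Big]\leq\sum_{b\neq c}\Tr\rho_b^{1/2}\rho_c^{1/2}.
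\]
Moreover $\sum_b\cE(y_b)\geq\sum_bq_bm_b+H(q)$ and $S(\bar\rho)\leq-\Tr\bar\rho\log\sigma=\sum_bq_bm_b+g$.

Thus, with $\varepsilon=C'L^{-1/2}\log L$ for a universal $C'$, \eqref{eq:affinity} gives $g\geq H(q)-\varepsilon\sqrt{g+2}$. By \eqref{eq:cross}, the last sum in \eqref{eq:expand} is at least $-\varepsilon\sqrt{g+2}$. If $g\leq2$, then $g-\varepsilon\sqrt{g+2}\geq H(q)-4\varepsilon$. If $g>2$, then $g-\varepsilon\sqrt{g+2}\geq2(1-\varepsilon)\geq\log4\geq H(q)$ for large $k$. In both cases \eqref{eq:expand} proves the claim.
\end{proof}

The next two lemmas control very small perturbations of a vector by perturbations of a fixed size. They rest on the following result.

\begin{theorem}[{\cite[Theorem 1.4]{Hei23}}]
For Hermitian matrices $Y_1,Y_2$ of the same size, there is a positive measure $\nu$ on $\mathbb R^2$ such that, for all $s>0$ and $\lambda_1,\lambda_2\in\mathbb R$,
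\[
\Tr|\lambda_1Y_1+\lambda_2Y_2|^s=s(s+1)\int|\lambda_1a+\lambda_2b|^s\,d\nu(a,b).
\]
\end{theorem}

View $x,z\in A\otimes E$ as matrices, apply the theorem to their Hermitian dilations, and rescale $\nu$. This gives
\begin{equation}\label{eq:tjsm}
\Tr\rho_{\lambda_1x+\lambda_2z}^p=\frac{p(2p+1)}3\int|\lambda_1a+\lambda_2b|^{2p}\,d\nu(a,b)\qquad(p>0).
\end{equation}
Every positive power of $|a|+|b|$ is therefore integrable, which justifies the differentiations under the integral below.

\begin{lemma}\label{lem:scale}
Let $F(\lambda)=\cE(x+\lambda z)$, and suppose that $F'(0)=0$. Then, for $0\leq\lambda\leq1$,
\[
F(\lambda)\geq(1-\lambda^2)F(0)+\lambda^2F(1)-2\lambda^2\|z\|^2.
\]
\end{lemma}
\begin{proof}
Let $\varphi(v)=-v^2\log v^2$. Evaluating and differentiating \eqref{eq:tjsm} at $p=1$, we find $\|z\|^2=\int b^2d\nu$ and $F(\lambda)=\int[\varphi(a+\lambda b)-\frac53(a+\lambda b)^2]d\nu$. Put $\beta(v)=(\varphi(1+v)+2v)/v^2$, with $\beta(0)=-3$ by continuity. Then
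\[
\frac{F(\lambda)-F(0)-\lambda F'(0)}{\lambda^2}=\int b^2\Big[\beta(\lambda b/a)-\log a^2-\frac53\Big]d\nu.
\]
For $a=0$ the bracket is to be read as $-\log(\lambda b)^2-\frac53$, which decreases in $\lambda$. It thus suffices to prove that $\beta(\lambda v)\geq\beta(v)-2$. With $u=1+v$, we have
\[
v^3\beta'(v)=2(u\log u^2-u^2+1).
\]
The right-hand side is positive for $|u|<1$ and negative for $|u|>1$. For $u\leq0$ this is immediate, and for $u>0$ it holds because $2\log u-u+1/u$ is decreasing and vanishes at $1$. So $\beta$ increases on $(-\infty,-2]$ and decreases on $[-2,\infty)$, with maximum $\beta(-2)=-1$. Hence $\beta(\lambda v)\geq\min(\beta(0),\beta(v))\geq\beta(v)-2$.
\end{proof}

\begin{lemma}\label{lem:scalep}
For $p>1$ and $\gamma>0$ there is $\lambda_*\in(0,\gamma)$, depending only on $p$ and $\gamma$, with the following property. If $F(\lambda)=\|x+\lambda z\|_{2p}^{2p}$ and $F'(0)=0$, then $R(\lambda)=(F(\lambda)-F(0))/\lambda^2$ satisfies
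\[
\sup_{0<\lambda\leq\lambda_*}R(\lambda)\leq(1+\gamma)^2\max_{\lambda_*\leq\lambda\leq\gamma}R(\lambda).
\]
\end{lemma}
\begin{proof}
The function $\psi(v)=(|1+v|^{2p}-1-2pv)/v^2$ extends to a positive continuous function on $\mathbb R$, and $\psi(v)\sim|v|^{2p-2}$ at infinity. So there is $\varepsilon\in(0,1)$ such that $\psi(sv)\leq(1+\gamma)\psi(v)$ for all $s\in[0,1]$, unless $\varepsilon<|v|<1/\varepsilon$. Take an integer $J\geq1/\gamma$, put $\lambda_i=\gamma\varepsilon^{2i}$ for $0\leq i\leq J$, and let $\lambda_*=\lambda_J$. For a given $v$, at most one of the numbers $|\lambda_iv|$ lies in $(\varepsilon,1/\varepsilon)$. Hence
\[
\psi(\lambda v)\leq\frac{1+\gamma}J\sum_{i=0}^J\psi(\lambda_iv)\qquad(0<\lambda\leq\lambda_*).
\]
By \eqref{eq:tjsm}, $R(\lambda)$ is a fixed positive multiple of $\int b^2|a|^{2p-2}\psi(\lambda b/a)\,d\nu$. For $a=0$ the integrand is $\lambda^{2p-2}|b|^{2p}$, which satisfies the same inequality. Integrating proves the lemma.
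\end{proof}

\section{Gaussian matrices acting on several tensor factors}\label{sec:gauss}

We now bound norms of polynomials in one Gaussian matrix placed on $r$ tensor factors. Two known ideas are used. Gaussian matrices can be replaced by creation and annihilation operators on Hermite polynomials, as in \cite{BKNPW26}. Approximate Toeplitz relations give norm bounds by passing to an ultraproduct, as in \cite{Shl26,CC26}. The limit involves commuting left and right actions, as in \cite{AO75} and, for channels, \cite{CY22}.

For $\alpha=(a,b)\in[k]^2$, put $\bar\alpha=(b,a)$. Consider operators $\ell^{(i)}_\alpha$, $i\in[r]$, and orthogonal projections $e_{ij}=e_{ji}$ such that, for distinct $i,j,l$,
\begin{equation}\label{eq:rel}
\begin{gathered}
\ell^{(i)*}_\alpha\ell^{(i)}_\beta=\delta_{\alpha\beta}I,\qquad[\ell^{(i)}_\alpha,\ell^{(j)}_\beta]=0,\qquad[\ell^{(i)*}_\alpha,\ell^{(j)}_\beta]=\delta_{\bar\alpha\beta}e_{ij},\\
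\ell^{(i)*}_\alpha e_{ij}=0,\qquad\ell^{(j)}_\alpha e_{ij}=\ell^{(i)}_{\bar\alpha}e_{ij},\qquad[\ell^{(l)}_\alpha,e_{ij}]=0,\qquad e_{il}e_{ij}=0.
\end{gathered}
\end{equation}
Let $\mathcal F$ be the full Fock space over $\C^{k^2}$, with left and right creation operators $\mathsf l_\alpha$ and $\mathsf r_\alpha$. Each partial pairing $B$ of $[r]$ gives a representation $\pi_B$ of \eqref{eq:rel}, on a tensor product with one copy of $\mathcal F$ for each pair and each singleton. On the copy containing $i$, the generator $\ell_\alpha^{(i)}$ acts as $\mathsf r_{\bar\alpha}$ if $i$ is the larger element of a pair, and as $\mathsf l_\alpha$ otherwise. The projection $e_{ij}$ acts as the vacuum projection of its copy if $\{i,j\}\in B$, and as zero otherwise.

\begin{lemma}\label{lem:rep}
In any representation of \eqref{eq:rel} on a Hilbert space $\cH$, every $*$-polynomial $Q$ in the generators, with matrix coefficients, has norm at most $\max_B\|\pi_B(Q)\|$.
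\end{lemma}
\begin{proof}
The $C^*$-algebra generated by the $\mathsf l_\alpha$ is nuclear, and it is universal for the first relation \cite[Section 4.6]{BO08}. If all $e_{ij}$ vanish, the $r$ families generate commuting quotients of it, so $\|Q\|\leq\|\pi_\emptyset(Q)\|$.

In general we use induction on $r$. Let $\cH_{ij}$ be the closed span of the vectors $\ell^{(i)}_{\alpha_1}\cdots\ell^{(i)}_{\alpha_m}\zeta$, with $m\geq0$ and $\zeta\in e_{ij}\cH$. By the first and fourth relations, $\cH_{ij}\cong\mathcal F\otimes e_{ij}\cH$ reduces $\ell_\alpha^{(i)}$, which acts as $\mathsf l_\alpha\otimes I$. By the second and fifth, $\cH_{ij}=\cH_{ji}$, so this space also reduces $\ell^{(j)}_\alpha$, which acts as $\mathsf r_{\bar\alpha}\otimes I$.

For $l\neq i,j$, the projection $e_{il}$ vanishes on $\cH_{ij}$, because $e_{il}\ell^{(i)}_\alpha=0$ and $e_{il}e_{ij}=0$. Hence $\ell^{(l)}_\beta$ and its adjoint can be moved past each $\ell^{(i)}_{\alpha}$ in a spanning vector, and they act on the factor $e_{ij}\cH$ only. There the remaining $r-2$ families satisfy \eqref{eq:rel}. By induction, the $C^*$-algebra they generate is a quotient of the one generated by the direct sum of the $\pi_B$ for $r-2$ indices. Quotient maps extend to minimal tensor products, so the bound holds on $\cH_{ij}$.

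On the orthogonal complement of all the $\cH_{ij}$, every $e_{ij}$ vanishes. We have thus proved the bound on a family of reducing subspaces that spans $\cH$.
\end{proof}

Let $(g_{uv})$, $u,v\in[k]\times[n]$, be a real symmetric centered Gaussian matrix with $\mathbb E\,g_{uv}g_{u'v'}=\delta_{uu'}\delta_{vv'}+\delta_{uv'}\delta_{vu'}$. The normalized GOE matrix and its blocks are
\[
X_n=k^{-1/2}\sum_{a,b}E_{ab}\otimes Z_{ab},\qquad Z_{ab}=n^{-1/2}\sum_{x,y}g_{ax,by}E_{xy},
\]
where $E_{ab}$ and $E_{xy}$ are matrix units. Let $Q$ be a polynomial with matrix coefficients in the $e_{ij}$ and in $Z^{(i)}_\alpha:=\ell^{(i)}_\alpha+\ell^{(i)*}_{\bar\alpha}$. We write $Q_n$ for its value when $Z_\alpha^{(i)}$ is the block $Z_\alpha$ acting on the $i$-th factor of $(\C^n)^{\otimes r}$, and $e_{ij}$ is the Bell projection on the factors $i,j$.

\begin{proposition}\label{prop:norm}
Almost surely, $\limsup_n\|Q_n\|\leq\max_B\|\pi_B(Q)\|$ for all $r$ and $Q$.
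\end{proposition}
\begin{proof}
Give the polynomials in the $g_{uv}$ the Gaussian inner product. Multiplication by $g_{uv}$ is $c_{uv}+c_{uv}^*$, where the annihilation operators $c_{uv}=c_{vu}$ commute and $[c_{uv},c^*_{u'v'}]=\mathbb E\,g_{uv}g_{u'v'}$. On polynomials of degree at most $D$ we have $\sum_{u,v}c_{uv}^*c_{uv}\leq2D$. Put
\[
\ell^{(i)}_{ab}=n^{-1/2}\sum_{x,y}E^{(i)}_{xy}\otimes c^*_{ax,by}.
\]
Then $\ell^{(i)}_\alpha+\ell^{(i)*}_{\bar\alpha}$ is multiplication by the random matrix $Z^{(i)}_\alpha$. The second, fifth and sixth relations in \eqref{eq:rel} hold exactly, and $\|e_{il}e_{ij}\|=1/n$. For $\alpha=(a,b)$ and $\beta=(a',b')$, the commutation rule gives
\begin{align*}
\ell^{(i)*}_\alpha\ell^{(i)}_\beta&=\Big(\delta_{\alpha\beta}+\frac{\delta_{\bar\alpha\beta}}n\Big)I+\frac1n\sum_{x,y,z}E^{(i)}_{yz}\otimes c^*_{a'x,b'z}c_{ax,by},\\
[\ell^{(i)*}_\alpha,\ell^{(j)}_\beta]&=\delta_{\bar\alpha\beta}e_{ij}+\frac{\delta_{\alpha\beta}}n\operatorname{Flip}_{ij},\\
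e_{ij}\ell^{(i)}_\alpha\ell^{(i)*}_\alpha e_{ij}&=\frac1{n^2}\,e_{ij}\otimes\sum_{x,y}c^*_{ax,by}c_{ax,by}.
\end{align*}
Let $\zeta,\zeta'$ have degree at most $D$, with components $\zeta_y,\zeta'_z$ along the $i$-th factor. By Cauchy--Schwarz,
\[
\Big|\sum_{x,y,z}\langle c_{a'x,b'z}\zeta_y,c_{ax,by}\zeta'_z\rangle\Big|\leq2D\|\zeta\|\|\zeta'\|.
\]
So all the relations hold on vectors of degree at most $D$, up to errors of norm $O((D+1)/n)$.

Fix $Q$, and let $\Lambda=\max_B\|\pi_B(Q)\|$. Replacing $Q$ by $Q^*Q$, we may assume it is self-adjoint. In a Hilbert space ultraproduct over $n$, take the closed span of the bounded sequences of vectors of degree $O(\sqrt n)$. Our operators and their adjoints preserve this space, are bounded on it, and satisfy \eqref{eq:rel} exactly. Lemma \ref{lem:rep} applies for every free ultrafilter. Hence, for $\delta>0$ and large $n$, multiplication by $Q_n$ has norm at most $\Lambda+\delta$ on vectors of degree at most $\sqrt n$.

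Let $m=\lfloor\sqrt n/(1+\deg Q)\rfloor$. Applying this bound $m$ times to each constant basis vector gives
\[
\mathbb E\Tr Q_n^{2m}\leq C_Q\,n^r(\Lambda+\delta)^{2m}.
\]
By Markov's inequality, the probabilities $\mathbb P(\|Q_n\|\geq\Lambda+2\delta)$ are summable. The Borel--Cantelli lemma, applied to a countable dense set of polynomials, finishes the proof.
\end{proof}

\section{Output sets for tensor powers of random orthogonal channels}\label{sec:outputs}

In this section $k\geq2$ and $t\in(0,1)$ are arbitrary, and $\theta=t(1-t)$. We first recall some standard facts \cite{VDN92}. The operators $z_\alpha=\mathsf l_\alpha+\mathsf l^*_{\bar\alpha}$ generate a free group factor $N$, with $L^2(N)=\mathcal F$, and $\mathsf r_{\bar\alpha}+\mathsf r^*_\alpha$ is right multiplication by $z_{\bar\alpha}$. In $M=\mathcal M_k\otimes N$, the element $X=k^{-1/2}\sum E_{ab}\otimes z_{ab}$ is semicircular and free from $\mathcal M_k$. So $M$ is the free product of $\mathcal M_k$ and $\cD=W^*(X)$. The joint moments of $\mathcal M_k$ and $X_n$ converge almost surely to those of $\mathcal M_k$ and $X$ \cite[Section 5.4]{AGZ10}.

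Let $P\in\cD$ be the spectral projection of trace $t$ at the top of the spectrum of $X$. Put $\hat P=P/\sqrt t$, a unit vector of $L^2(M)$. Write $L^2(M)=A_1\otimes A_2\otimes\mathcal F$, where $A_1$ and $A_2$ carry the row and column indices of $\mathcal M_k$. We define two channels by their subspaces:
\begin{itemize}
\item $\Phi_\infty$ has subspace $PL^2(M)$ and output $A_1$;
\item $\Theta$ has subspace $PL^2(M)P$ and output $A_1\otimes A_2$.
\end{itemize}
For a partial pairing $B$ of $[r]$, let $\Theta_B$ be the tensor product with one copy of $\Theta$ for each pair and one copy of $\Phi_\infty$ for each singleton. Let $\bP_B$ be the projection onto its subspace.

The space $L^2(M)$ is spanned by $1$ and the reduced words, whose letters are centered and come alternately from $\mathcal M_k$ and $\cD$. Let $\mathcal W$ be the closed span of the words that begin and end in $\mathcal M_k$, and $\mathcal V$ that of the words that begin and end in $\cD$. By freeness,
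\begin{align}
L^2(M)&=L^2(\cD)\oplus\big(L^2(\cD)\otimes\mathcal W\otimes L^2(\cD)\big)\label{eq:I}\\
&=L^2(\mathcal M_k)\oplus\big(L^2(\mathcal M_k)\otimes\mathcal V\otimes L^2(\mathcal M_k)\big).\label{eq:II}
\end{align}
In each line, the algebra displayed acts on the first summand and on the outer factors of the second. We write \eqref{eq:II} as
\[
(A_1\otimes A_2)\oplus(A_1\otimes E_1\otimes\mathcal V\otimes E_2\otimes A_2).
\]
Tensoring the first summand with a fixed product unit vector of $E_1\otimes E_2$, we embed $L^2(M)$ in $A_1\otimes A_2\otimes E_1\otimes E_2\otimes E_0$, where $E_0=\C\oplus\mathcal V$. This does not change outputs, and it makes the weights \eqref{eq:branches} available. Since $\hat P=\sqrt t\,1+(P-t)/\sqrt t$ and $P-t\in\mathcal V$, the output of $\Theta$ on $\hat P$ is
\[
\eta:=t\hat\omega+(1-t)I/k^2.
\]
This is the limiting output of the Bell input in \cite{FN17}.

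Let $Q_1$ and $Q_2$ project onto the reduced words whose first, respectively last, letter lies in $\cD$. On the first summand of \eqref{eq:II} they vanish, and on the second $Q_i=\hat\omega_i$. We list weights in the order $\emptyset,\{1\},\{2\},\{1,2\}$.

\begin{lemma}\label{lem:weights}
Let $y\in PL^2(M)P\otimes\cR$ be a unit vector, and let $w$ be the squared norm of its component orthogonal to $\hat P\otimes\cR$. The joint distribution of $(Q_1,Q_2)$ in $y$ is
\[
q^0=(1-w)(t,0,0,1-t)+(w-w')(t^2,\theta,\theta,(1-t)^2)+w'\tilde q,
\]
where $0\leq w'\leq w$, and $\tilde q$ is a probability vector with $\tilde q_\emptyset=0$ and $\sum_b|b|\tilde q_b\geq2-t$. The vector $q$ of \eqref{eq:branches} is obtained from $q^0$ by moving a mass of at most $2/k$ away from $\emptyset$.
\end{lemma}
\begin{proof}
Put $\mathcal L=PL^2(\cD)$. By \eqref{eq:I}, $PL^2(M)P=\mathcal L\oplus(\mathcal L\otimes\mathcal W\otimes\mathcal L)$. Let $J$ be the projection of $L^2(\cD)$ onto the complement of $1$. On the first summand of \eqref{eq:I} we have $Q_1=Q_2=J$. On the second, $Q_1$ and $Q_2$ are copies of $J$ on the two outer factors. The compression of $J$ to $\mathcal L$ is $I-t\hat P\hat P^*$, which equals $1-t$ on $\hat P$ and $1$ on its complement. Splitting each copy of $\mathcal L$ into these two parts gives $q^0$. Its first term comes from $\C\hat P$, and its second from $\hat P\otimes\mathcal W\otimes\hat P$.

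The projections $\hat\omega_i$ do not act on $E_0$, so $q$ and $q^0$ differ only through the first summand of \eqref{eq:II}. There $E_i$ is in a pure state, so $\hat\omega_i$ has expectation at most $1/k$.
\end{proof}

We can now identify the limiting output sets. As in \cite{CFN15}, we work with support functions.

\begin{theorem}\label{thm:sets}
Let $k\geq2$ and $t\in(0,1)$. Almost surely, for every $r$ and every fixed $\Psi$, the output set of $\Phi_n^{\otimes r}\otimes\Psi$ converges in Hausdorff distance. Its limit is the closed convex hull of the outputs of the channels $\Theta_B\otimes\Psi$, where $B$ runs over the partial pairings of $[r]$ with $\lfloor r/2\rfloor$ pairs.
\end{theorem}
\begin{proof}
The projection $P_n=V_nV_n^\top$ has the same law as the projection onto the top $d_n$ eigenvectors of $X_n$. After enlarging the probability space, we may assume that the two are equal. Let $Y$ be a polynomial in the $e_{ij}$ with coefficients in $\mathcal M_k^{\otimes r}\otimes\mathcal M_d$, where $d$ is the input dimension of $\Psi$. We first show that
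\begin{equation}\label{eq:upper}
\limsup_n\|P_n^{\otimes r}Y_nP_n^{\otimes r}\|\leq\max_B\|\bP_B\pi_B(Y)\bP_B\|,
\end{equation}
where the maximum is over all partial pairings.

Take $t'\in(t,1)$, and let $P'$ be the top spectral projection of $X$ of trace $t'$. Choose a continuous nondecreasing $f:\mathbb R\to[0,1]$ with $f(X)P'=f(X)$, and with $f=1$ on a neighborhood of the spectral interval of $P$. By the semicircle law, $f(X_n)P_n=P_n$ for large $n$. Proposition \ref{prop:norm} shows that $\|X_n\|$ stays bounded, so it extends to $f(X_n)^{\otimes r}Y_nf(X_n)^{\otimes r}$ by polynomial approximation. In $\pi_B$, the two copies of $X$ belonging to a pair act on $L^2(M)$ by left and right multiplication. For a singleton we may also use $L^2(M)$, which is a multiple of $\C^k\otimes\mathcal F$. This proves \eqref{eq:upper} with $P'$ in place of $P$ on the right.

To let $t'\downarrow t$, view $P$ as an operator on $L^2(\cD)$. Conjugating it by a small rotation in the plane spanned by the vectors $P$ and $1-P$, we obtain a projection $P''$ with $\langle1,P''1\rangle=t'$ and $\|P''-P\|\to0$. Both $P'$ and $P''$ have infinite rank and corank. So some unitary $W$ of $L^2(\cD)$ fixes $1$ and satisfies $WP'W^*=P''$. Apply $W$ to every $\cD$-letter of every reduced word. By \eqref{eq:II}, the resulting unitary of $L^2(M)$ acts on the environment only and fixes $L^2(\mathcal M_k)$, so it commutes with $\pi_B(Y)$. By \eqref{eq:I}, it carries left and right multiplication by $P'$ to within $\|P''-P\|$ of those by $P$. This proves \eqref{eq:upper}.

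Now suppose that $Y$ does not involve the $e_{ij}$. Since $N$ is a factor, the product of its left and right actions is injective on the algebraic tensor product. The resulting $C^*$-norm therefore dominates the minimal one \cite[Section IV.4]{Tak79}. The families $(\mathsf l_\alpha)$ and $(\mathsf r_{\bar\alpha})$ are unitarily equivalent, so joining two singletons into a pair cannot decrease the norm in \eqref{eq:upper}. The maximum is thus attained at some $B$ with $\lfloor r/2\rfloor$ pairs. Taking $Y=(\operatorname{id}\otimes\Psi^*)(Y')$ with $Y'\geq0$, we get the required upper bound on the support functions.

For the converse, take a unit vector in the subspace of $\Theta_B\otimes\Psi$. By density, we may assume it is a finite sum of tensor products of vectors of $\cR$ and of elements $PxP$ or $Px$, where each $x$ is a polynomial in $\mathcal M_k$ and $X$. Replace $P,X$ by $P_n,X_n$, and identify $L^2(\mathcal M_{kn})$ with $\C^{kn}\otimes\C^{kn}$. For a singleton, trace out the second factor. Since $P_n^\top=P_n$, we obtain an unnormalized input of $\Phi_n^{\otimes r}\otimes\Psi$.

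The entries of its output are polynomials in the joint moments of $\mathcal M_k,X_n,P_n$. These converge to the moments of $\mathcal M_k,X,P$, because the normalized Hilbert--Schmidt distance from $P_n$ to $f(X_n)$ is asymptotically at most $\sqrt{t'-t}$. So the support functions converge pointwise. For compact convex sets in a fixed finite dimension, this is Hausdorff convergence.
\end{proof}

Let $\bP$ be the projection $\zeta\mapsto P\zeta P$ of $L^2(M)$, and define
\[
\mu=\mu_{k,t}:=\|\bP\hat\omega\bP\|.
\]

\begin{proposition}\label{prop:mu}
Almost surely, the two largest eigenvalues of the matrix $T_n$ in \eqref{eq:Tn} satisfy
\[
\lim_n\lambda_1(T_n)=\mu,\qquad\limsup_n\lambda_2(T_n)\leq(t+2/k)^2.
\]
Moreover $\mu>t+(1-t)k^{-2}$ for all $k\geq2$, and $\mu=t+k^{-2}+O(k^{-3})$ as $k\to\infty$ with $t$ fixed.
\end{proposition}
\begin{proof}
The first limit follows from Theorem \ref{thm:sets}. The range of $\hat\omega$ in $L^2(M)$ is $L^2(N)$. Let $\zeta$ be a unit vector of $L^2(N)\ominus\C1$. In $\zeta$, the system $A_i$ is maximally mixed and independent of $E_i$, so $\|Q_i\zeta\|\leq1/k$. Hence $\zeta$ is within $2/k$ of $(I-Q_1)(I-Q_2)\zeta\in\mathcal W$. By \eqref{eq:I}, $\bP$ multiplies norms by $t$ on $\mathcal W$. Thus
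\begin{equation}\label{eq:bulk}
t-4/k\leq\|\bP\zeta\|\leq t+2/k.
\end{equation}
The same upper bound holds for $\|(P\otimes P)\zeta\|$, when $\zeta\in L^2(M)\otimes L^2(M)$ is a unit vector in the range of $\hat\omega$. To see this, use $Q_1$ on each factor and note that $\|P(I-Q_1)\|=\sqrt t$ by \eqref{eq:I}. Now apply \eqref{eq:upper} with $r=2$ and $Y=\hat\omega(I-e_{12})$. The matrix $\hat\omega\otimes e_{12}$ has rank one, so the bound on $\lambda_2$ follows.

On $L^2(M)$, the projection $\hat\omega$ is the average of the conjugations by the $k^2$ Weyl unitaries $U\in\mathcal M_k$. Therefore
\[
v:=\hat\omega(P-t)=k^{-2}(P-t)+v',\qquad v'=k^{-2}\sum_{U\neq I}U(P-t)U^*\in\mathcal W\setminus\{0\}.
\]
The $k^2$ terms are orthogonal, so $\|v\|^2=\theta/k^2$. The vector $\bP\hat\omega P$ has the nonzero component $\bP v'$ in the second summand of \eqref{eq:I}. So $\hat P$ is not an eigenvector of $\bP\hat\omega\bP$, and $\mu>\langle\hat P,\hat\omega\hat P\rangle=t+(1-t)k^{-2}$.

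Finally, $\mu$ is the norm of $\hat\omega\bP\hat\omega$. On $\C1\oplus(L^2(N)\ominus\C1)$ this operator has the form $\left(\begin{smallmatrix}t&v^*\\v&T'\end{smallmatrix}\right)$, and $\|T'-t^2I\|=O(1/k)$ by \eqref{eq:bulk}. For large $k$ we have $\|T'\|<t\leq\mu$, and the Schur complement gives $\mu-t=\langle v,(\mu-T')^{-1}v\rangle$. This is $O(k^{-2})$, and hence it equals $\theta k^{-2}/(t-t^2)+O(k^{-3})=k^{-2}+O(k^{-3})$.
\end{proof}

\section{Optimal channel-dependent input states}\label{sec:optimal}

By Theorem \ref{thm:sets}, it remains to study tensor products of $\Theta$. We show that, for large $k$, this channel is additive with every other channel. For a finite-dimensional subspace $\cX\subseteq PL^2(M)P$ containing $\hat P$, let $\Theta_\cX$ be the restriction of $\Theta$ to $\cX$. It uses only a finite-dimensional part of $E_0$, so Section \ref{sec:entropy} applies to it.

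\begin{theorem}\label{thm:additive}
Let $t\in(0,1)$, $1\leq p<\infty$ and $c=\frac12\min(h(t),1-t)$. There is $k_1(t,p)$ such that the following holds for all $k\geq k_1$, all $\cX$ and all $\Psi$. Let $\xi\in\cX$ be a unit vector that minimizes $S_p(\rho_\xi)$. Then every unit vector $y\in\cX\otimes\cR$ satisfies
\[
S_p(\rho_y)\geq S^p_{\min}(\Theta_\cX)+S^p_{\min}(\Psi)+c\,u,
\]
where $u$ is the squared norm of the component of $y$ orthogonal to $\xi\otimes\cR$.
\end{theorem}
\begin{proof}
Put $s=S^p_{\min}(\Theta_\cX)$ and $m=S^p_{\min}(\Psi)$. In this proof, $o(1)$ refers to $k\to\infty$ with $t,p$ fixed, and it is uniform in $\cX$, $\Psi$ and $y$. Let $w,w'$ be as in Lemma \ref{lem:weights}.

If $0<u<1$, then $y$ is proportional to $x+\lambda z$ for some $\lambda>0$. Here $x=\xi\otimes\phi$ with $\phi\in\cR$ a unit vector, and $z\in(\cX\ominus\C\xi)\otimes\cR$ has any prescribed nonzero norm. We check that the first derivative in $\lambda$ vanishes at $0$, as Lemmas \ref{lem:scale} and \ref{lem:scalep} require. For $p=1$, the derivative of $\cE(x+\lambda z)$ is $-2\operatorname{Re}\langle z,(\log\rho_x)x\rangle$, and
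\[
(\log\rho_x)x=(\log\rho_\xi)\xi\otimes\phi+\xi\otimes(\log\rho_\phi)\phi.
\]
Minimality of $\xi$ implies that $(\log\rho_\xi)\xi$ is orthogonal to $\cX\ominus\C\xi$, so both terms are orthogonal to $z$. For $p>1$, the derivative of $\|x+\lambda z\|_{2p}^{2p}$ is $2p\operatorname{Re}\langle z,\rho_\xi^{p-1}\xi\otimes\rho_\phi^{p-1}\phi\rangle$, which vanishes for the same reason.

\emph{The approximate bound for $p=1$.} Put $L=\log k$. Proposition \ref{prop:flags} and Lemma \ref{lem:weights} give
\[
\cE(y)\geq m+2(1-t)L+tw'L+H(q)-o(1).
\]
Let $q^w=(t-\theta w,\theta w,\theta w,1-t-\theta w)$. If $w'\geq L^{-1/2}$, then $tw'L\geq\log4\geq H(q^w)$ for large $k$. Otherwise $\|q-q^w\|_1=o(1)$. In both cases $tw'L+H(q)\geq H(q^w)-o(1)$. Concavity of $-v\log v$, applied to the first and last entries of $q^w$, gives
\[
H(q^w)\geq h(t)+G(w),\qquad G(w):=w\,h(t)+2\theta w\log(1/w).
\]
Since $s\leq S(\eta)\leq h(t)+2(1-t)L$, we obtain $\cE(y)\geq s+m+G(w)-o(1)$. With $\Psi$ trivial and $y=\xi$, this shows that $|\langle\xi,\hat P\rangle|=1-o(1)$. Hence $|w-u|=o(1)$ for every $\Psi$ and $y$. As $G$ is uniformly continuous on $[0,1]$,
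\begin{equation}\label{eq:approx}
\cE(y)\geq s+m+G(u)-o(1).
\end{equation}

\emph{Removing the error for $p=1$.} Choose $u_0\in(0,1/2]$, depending only on $t$, such that $G(u_0)\geq5u_0$. Take $k$ so large that the error in \eqref{eq:approx} is at most $u_0h(t)/2$. The theorem then holds for $u\geq u_0$, and it is clear for $u=0$.

For $0<u<u_0$, choose $\|z\|^2=v:=u_0/(1-u_0)\leq1$. Then $\lambda<1$ and $u=\lambda^2v/(1+\lambda^2v)$. Let $D(\lambda)$ be the entropy of the normalization of $x+\lambda z$, minus $s+m$, so that
\[
\cE(x+\lambda z)=(1+\lambda^2v)\big(s+m+D(\lambda)-\log(1+\lambda^2v)\big).
\]
We have $D(0)\geq0$. By \eqref{eq:approx}, $D(1)\geq4u_0$, that is, $(1+v)D(1)\geq4v$. In Lemma \ref{lem:scale} the terms with $s+m$ cancel, and we are left with
\begin{align*}
(1+\lambda^2v)D(\lambda)&\geq4\lambda^2v+(1+\lambda^2v)\log(1+\lambda^2v)-\lambda^2(1+v)\log(1+v)-2\lambda^2v\\
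&\geq(4+1-2-2)\lambda^2v.
\end{align*}
Thus $D(\lambda)\geq u$, which completes the case $p=1$.

\emph{The approximate bound for $p>1$.} Let $\kappa_\cX$ and $\kappa_\Psi$ be the maxima of $\|\cdot\|_{2p}$ on the unit spheres of $\cX$ and $\cR$, and put $\kappa=\kappa_\cX\kappa_\Psi$. Since $S_p(\rho_y)=-\frac p{p-1}\log\|y\|_{2p}^2$, it suffices to prove that
\begin{equation}\label{eq:goalp}
\|y\|_{2p}^2\leq\kappa^2\big(1-\tfrac12(1-t)u\big).
\end{equation}
The triangle inequality and Lemma \ref{lem:ancilla}, applied to the vectors $y_b$, give
\[
\|y\|_{2p}\leq\kappa_\Psi\big(\sqrt{q_\emptyset}+3k^{-(p-1)/2p}\big).
\]
By Lemma \ref{lem:weights}, $q_\emptyset\leq t(1-(1-t)w)$. Also $\kappa_\cX^2\geq\|\eta\|\geq t$. So $\|y\|_{2p}^2\leq\kappa^2(1-(1-t)w+o(1))$. As before, this implies $|\langle\xi,\hat P\rangle|=1-o(1)$, and then
\begin{equation}\label{eq:approxp}
\|y\|_{2p}^2\leq\kappa^2\big(1-(1-t)u+o(1)\big).
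\end{equation}

\emph{Removing the error for $p>1$.} Choose $\|z\|=1$, so that $u=\lambda^2/(1+\lambda^2)$, and put $F(\lambda)=\kappa^{-2p}\|x+\lambda z\|_{2p}^{2p}$. Then $F(0)\leq1$, and \eqref{eq:approxp} gives $F(\lambda)\leq(1+t\lambda^2)^p+o(1)$ on $[0,1]$. Let $t_2=(1+t)/2$, and fix $t_1\in(t,t_2)$. Choose $\gamma\in(0,1)$ such that
\[
(1+\gamma)^2\big((1+t\lambda^2)^p-1\big)\leq pt_1\lambda^2\qquad(0\leq\lambda\leq\gamma),
\]
and take $\lambda_*$ from Lemma \ref{lem:scalep}. For $\lambda\leq\lambda_*/(1+\gamma)$ and large $k$, that lemma yields
\[
F(\lambda)\leq F(0)+pt_1\lambda^2+\frac{(1+\gamma)^2\lambda^2}{\lambda_*^2}\big(1-F(0)+o(1)\big)\leq1+pt_2\lambda^2\leq(1+t_2\lambda^2)^p.
\]
This is \eqref{eq:goalp}. In the remaining cases, either $u=0$ and \eqref{eq:goalp} is clear, or $u$ exceeds a positive constant depending only on $t,p$, and \eqref{eq:goalp} follows from \eqref{eq:approxp} for large $k$.
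\end{proof}

Uniqueness of the minimizer now determines its output. For $U\in\mathcal U(k)$, consider the automorphism of the free product $M$ that conjugates $\mathcal M_k$ by $U$ and fixes $\cD$. These automorphisms define a continuous unitary representation of $\mathcal U(k)$ on $PL^2(M)P$. It fixes $\hat P$ and conjugates the outputs of $\Theta$ by $U\otimes\bar U$. By the Peter--Weyl theorem, there are invariant finite-dimensional subspaces $\cX_1\subseteq\cX_2\subseteq\cdots$ that contain $\hat P$ and have dense union. Let $\mu_l$ be the maximum of $\Tr\rho_\zeta\hat\omega$ over unit vectors $\zeta\in\cX_l$. Then $\mu_l\uparrow\mu$.

\begin{lemma}\label{lem:isotropic}
For $k$ large enough in terms of $t$ and $p$, and for every $l$, a minimizer $\zeta_l$ of $S_p$ for $\Theta_{\cX_l}$ has output $\eta_{\mu_l}$.
\end{lemma}
\begin{proof}
Theorem \ref{thm:additive} with $\Psi$ trivial shows that $\zeta_l$ is unique up to a phase. Its output is therefore invariant under every $U\otimes\bar U$, so it equals $\eta_f$ for some $f\leq\mu_l$. We saw that $|\langle\zeta_l,\hat P\rangle|=1-o(1)$ uniformly in $l$, so $f=t+o(1)\geq k^{-2}$. By minimality and \eqref{eq:twirl}, $S_p(\eta_f)\leq S_p(\eta_{\mu_l})$. Strict monotonicity forces $f=\mu_l$.
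\end{proof}

We come to the main result. For a pairing $B$ of $[2j]$, let $\xi_n^B$ be the tensor product of copies of the eigenvector $\xi_n$ of \eqref{eq:Tn}, one on each pair of $B$.

\begin{theorem}\label{thm:main}
Let $t\in(0,1)$ and $1\leq p<\infty$. There is $k_0(t,p)$ such that, for every $k\geq k_0$, the following statements hold almost surely for all $j\geq1$.
\begin{enumerate}
\item For every finite-dimensional channel $\Psi$ not depending on $n$,
\[
\lim_{n\to\infty}S^p_{\min}(\Phi_n^{\otimes2j}\otimes\Psi)=j\,S_p(\eta_\mu)+S^p_{\min}(\Psi).
\]
\item With $a=\big(\sqrt{t(1-1/k)}+\sqrt{(1-t)/k}\big)^2$ and $b=(1-a)/(k-1)$,
\[
\lim_{n\to\infty}S^p_{\min}(\Phi_n^{\otimes(2j+1)})=j\,S_p(\eta_\mu)+S_p(\operatorname{diag}(a,b,\dots,b)).
\]
\item Input states $\rho_n$, which may depend on the channel, satisfy $S_p(\Phi_n^{\otimes2j}(\rho_n))\to j\,S_p(\eta_\mu)$ if and only if
\[
\max_B\,\langle\xi_n^B,\rho_n\xi_n^B\rangle\to1,
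\]
where $B$ runs over the pairings of $[2j]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k$ so large that Theorem \ref{thm:additive} and Lemma \ref{lem:isotropic} apply and $(t+2/k)^2<t$. The threshold in Theorem \ref{thm:additive} does not depend on $\Psi$. We may therefore apply that theorem $j$ times, which gives
\[
S^p_{\min}(\Theta_{\cX_l}^{\otimes j}\otimes\Psi)=j\,S_p(\eta_{\mu_l})+S^p_{\min}(\Psi).
\]
Letting $l\to\infty$ and using Theorem \ref{thm:sets} proves (1).

Taking for $\Psi$ the finite-dimensional restrictions of $\Phi_\infty$, we see in the same way that the limit in (2) is $jS_p(\eta_\mu)+S^p_{\min}(\Phi_\infty)$. The output set of $\Phi_\infty$ has support function $Y\mapsto\|PYP\|$ on positive matrices $Y\in\mathcal M_k$. The spectra of the states in its closure therefore form the convex body $K_{k,t}$ of \cite{BCN16}. For $t+1/k<1$, \cite[Theorem 2.4 and Proposition 2.2]{BCN16} state that every $\ell^p$ norm with $p>1$ is maximized on $K_{k,t}$ at $(a,b,\dots,b)$. This proves (2) for $p>1$. Letting $p\downarrow1$ in their statement shows that the same vector minimizes the Shannon entropy, which proves (2) for $p=1$.

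For (3), the output of $\xi_n$ has overlap $\lambda_1(T_n)\to\mu$ with $\hat\omega$. By \eqref{eq:twirl} and (1), its entropy tends to $S_p(\eta_\mu)$. The output dimension is fixed, so the condition in (3) is sufficient by continuity.

Conversely, suppose that $S_p(\Phi_n^{\otimes2j}(\rho_n))\to jS_p(\eta_\mu)$. It suffices to verify the condition along any subsequence on which the outputs converge, say to $\rho$. The state $\rho$ minimizes $S_p$ on the limiting output set, so it is an extreme point of that set. Hence, for some pairing $B$, it is a limit of outputs of $\Theta_B$ on unit vectors $y_l$, which we may take in $\cX_l^{\otimes j}$.

Apply Theorem \ref{thm:additive} to each of the $j$ factors, with the other $j-1$ as $\Psi$, and add the results. This gives
\[
1-|\langle y_l,\zeta_l^{\otimes j}\rangle|^2\leq\frac jc\big(S_p(\rho_{y_l})-jS_p(\eta_{\mu_l})\big)\longrightarrow0.
\]
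Thus $\rho$ is the product of copies of $\eta_\mu$ along $B$. On each pair of $B$, the marginal $\rho_n'$ of $\rho_n$ then satisfies $\Tr\rho'_nT_n\to\mu$. By Proposition \ref{prop:mu}, $\lambda_1(T_n)\to\mu$ and $\limsup\lambda_2(T_n)<t<\mu$. So $\langle\xi_n,\rho'_n\xi_n\rangle\to1$ for every pair, and $\langle\xi_n^B,\rho_n\xi_n^B\rangle\to1$.
\end{proof}

The comparison with Bell states needs no assumption on $k$. By \cite{FN17}, the least asymptotic von Neumann output entropy of $\Phi_n^{\otimes2j}$ among channel-independent inputs is $jS(\eta)$, and products of Bell states attain it.

\begin{corollary}\label{cor:bell}
For all $k\geq2$, $t\in(0,1)$, $1\leq p<\infty$ and $j\geq1$, almost surely,
\[
\lim_{n\to\infty}S^p_{\min}(\Phi_n^{\otimes2j})\leq j\,S_p(\eta_\mu)<j\,S_p(\eta).
\]
As $k\to\infty$ with $t$ fixed, $S(\eta)-S(\eta_\mu)\sim2t\,k^{-2}\log k$.
\end{corollary}
\begin{proof}
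The limit exists by Theorem \ref{thm:sets}. The input $\xi_n^{\otimes j}$ and \eqref{eq:twirl} give the first inequality. We have $\eta=\eta_{f_0}$ with $f_0=t+(1-t)k^{-2}$, and $k^{-2}<f_0<\mu$ by Proposition \ref{prop:mu}. This gives the second inequality. Finally, $\mu-f_0\sim tk^{-2}$, and the derivative of $S(\eta_f)$ is $-\log\big((k^2-1)f/(1-f)\big)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For large output dimension, the structure found in \cite{FN17} for fixed inputs survives the optimization over all inputs: as $n\to\infty$, the optimal inputs for an even number of copies are entangled in pairs only. The state carried by each pair does change. It depends on the channel, and it is obtained by solving the single eigenvalue problem \eqref{eq:Tn}.

We have not proved \eqref{eq:conj} for $k<k_0(t)$. Our threshold is very large, because the error in Proposition \ref{prop:flags} decays slowly, and we made no attempt to optimize it. Theorem \ref{thm:sets} does hold for all $k$ and $t$. It shows that the limits in \eqref{eq:conj} exist, and it reduces the remaining cases to the deterministic question
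\[
S_{\min}(\Theta^{\otimes j})\stackrel{?}{=}j\,S_{\min}(\Theta).
\]
The constant $\mu_{k,t}$ is the norm of an explicit operator, but we know no closed formula for it.

A further question concerns regularization. For $k\geq k_0(t)$, Theorem \ref{thm:main} gives, almost surely,
\[
\lim_{r\to\infty}\lim_{n\to\infty}\frac1rS_{\min}(\Phi_n^{\otimes r})=\frac12S(\eta_\mu).
\]
It is also conjectured in \cite{FN17} that half of the two-copy limit is obtained when the two limits are taken in the opposite order. This does not follow from our results. The estimates of Theorem \ref{thm:additive} are uniform in the number of copies, but the convergence in Theorem \ref{thm:sets} is proved only for fixed $r$.

\end{document}
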